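# Top-K Logit Distance Bounds Representational Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax models with equal conditional distributions have linearly equivalent representations. Nielsen et al. (2026) made this quantitative: the mean squared difference of all $k$ logits bounds representational dissimilarity. We ask how many of these logits are needed. We prove bounds of the same form for a smaller distance, which compares only the teacher's $K$ most likely labels on each input. The student must be no wider than the teacher, but its other logits are unconstrained. For teachers of width $m$ satisfying a general-position and a density condition, $K=m+2$ labels suffice whatever the vocabulary size, and $m+1$ do not. For Gaussian teachers, keeping any fixed fraction of the labels costs only a polylogarithmic factor. For their unembeddings, the optimal cost is $(k/K)^2$ up to logarithms. When all labels are kept, we obtain sharp forms of the earlier bounds.

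## 1 Introduction

Linear probes transfer between two models when their representations are close to linearly related. For models that end in a softmax, including autoregressive language models, identifiability theory gives a sufficient condition: under a diversity assumption, equal distributions force linearly equivalent representations (Khemakhem et al., 2020; Roeder et al., 2021).

This conclusion is not stable under small KL divergence (Nielsen et al., 2025), but it is stable under small *logit distance*. Nielsen et al. (2026) show that this distance controls both the mean canonical correlation and a dissimilarity adapted to the identifiability class. The logit distance involves every label on every input, however improbable. Those authors note that unlikely labels may carry noise, and suggest that matching them is the price of preserving the teacher's representations.

We ask whether that price must be paid. We find that the likely labels of different inputs overlap enough to determine the representation. This matters for distillation, where often only the teacher's largest logits are stored (e.g., Yuan et al., 2026).

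Our contributions are the following:

- We bound representational dissimilarity by a top-$K$ logit distance, with constants that depend on the teacher alone (§3.1).
- We show that the exact threshold for such bounds is $K=m+2$ (§3.2).
- We estimate the constants for Gaussian teachers, with a nearly matching lower bound for the unembeddings (§3.3).
- We sharpen both bounds of Nielsen et al. (2026) in their own setting $K=k$ (§3.4).

## 2 Preliminaries

**Model class.** Let $x\sim p_x$, and let $\mathcal Y$ be a set of $k\ge m+2$ labels. A model of width $m$ has square-integrable embeddings $f(x)\in\mathbb R^m$ and unembeddings $g(y)\in\mathbb R^m$, which form the columns of $L\in\mathbb R^{m\times k}$. Its logits are $u(x)=L^\top f(x)$, and its distribution is $\mathrm{softmax}(u(x))$. We center the unembeddings, so that $L\mathbf 1=0$.

The *teacher* $(f,g)$ has width $m$, and both $L$ and $\mathrm{Cov}(f)$ have rank $m$. Let $\mu_1\ge\dots\ge\mu_m>0$ be the nonzero eigenvalues of $\mathrm{Cov}(u)$, and let $\bar\mu$ be the largest eigenvalue of $\mathbb E[uu^\top]$. A *student* $(f',g')$ is any model of width at most $m$.

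**Representational similarity.** Let $U,U'\subseteq\mathbb R^k$ be the row spaces of $L,L'$, with orthogonal projections $P,P'$. The canonical correlations $\beta_1\ge\dots\ge\beta_m$ of the unembeddings are the cosines of the principal angles between $U$ and $U'$, padded with zeros. The canonical correlations $\alpha_1\ge\dots\ge\alpha_m$ of the embeddings are defined likewise, from the spans of the centered coordinates of $f$ and $f'$ in $L^2(p_x)$. We write
$$m_{\rm CCA}(f,f')=\frac1m\sum_i\alpha_i,\qquad m_{\rm CCA}(g,g')=\frac1m\sum_i\beta_i .$$

Unembeddings are in *general position* if any $m+1$ of them are affinely independent. In that case, for $|S|=m+1$ and $\psi\in\mathbb R^k$, let $D_S\psi$ be the gradient of the affine function taking the value $\psi_y$ at $g(y)$ for $y\in S$.

Choose a pivot $\tilde y\in S$, and let $\tilde L$ have columns $g(y)-g(\tilde y)$ for $y\in S\setminus\{\tilde y\}$. For two models of width $m$ in general position, Nielsen et al. (2026) define $d_{\rm rep}^2$ as the average of $\mathbb E\|f-\tilde L^{-\top}\tilde L'^\top f'\|^2$ over $S$ and $\tilde y$. The vector in this norm equals $D_S(u-u')$, so
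$$d_{\rm rep}^2=\frac1N\sum_{|S|=m+1}\mathbb E\|D_S(u-u')\|^2,\qquad N=\binom{k}{m+1}.\tag{1}$$

**Known bounds.** Let $d_{\rm logit}^2=\mathbb E\|u-u'\|^2$, and let $\sigma_{\min}$ be the least singular value among all the matrices $\tilde L$. Theorems 3.4 and 3.9 of Nielsen et al. (2026) state that
$$1-m_{\rm CCA}\le\frac{d_{\rm logit}^2}{m\mu_m},\qquad d_{\rm rep}\le\sqrt{\frac{2m}{k-1}}\,\frac{d_{\rm logit}}{\sigma_{\min}}.\tag{2}$$
The first bound applies to embeddings and to unembeddings.

## 3 The Top-K Logit Distance and Representational Similarity

For $T\subseteq\mathcal Y$, let $H_T$ be the orthogonal projection onto the vectors that are supported on $T$ and sum to zero.

**Definition 3.1.** Let $\Omega(x)=\Omega_K(x)$ be the teacher's $K$ most likely labels, with ties broken in a fixed order. The *top-$K$ logit distance* is given by
$$d_K^2=\mathbb E\,\|H_{\Omega(x)}(u(x)-u'(x))\|^2 .$$

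Thus $d_K$ only compares log-probability ratios among the labels in $\Omega(x)$. Since $H_T\preceq H_{T'}$ for $T\subseteq T'$, we have $d_1\le d_2\le\dots\le d_k=d_{\rm logit}$.

### 3.1 Top-K Logit Distance Bounds Mean CCA

We need to measure how well the teacher's sets of likely labels overlap.

**Definition 3.2.** A *selection rule* is a family of measurable weights $w_T(x)\ge0$ with $\sum_Tw_T(x)\le1$, such that $w_T(x)=0$ unless $T\subseteq\Omega(x)$. Let $\lambda_T$ be the $m$-th largest eigenvalue of
$$M_T=\mathbb E[w_T\,H_Tuu^\top H_T],$$
and let $P_T$ be the orthogonal projection onto $H_TU$. Set
$$\Phi_w=\sum_T\lambda_T(H_T-P_T).$$
Let $\nu(w)$ be the least eigenvalue of $\Phi_w$ on $(U\oplus\mathbb R\mathbf 1)^\perp$. We define
$$\nu_K=\sup_w\nu(w),\qquad \omega_K=\operatorname*{ess\,inf}_x\ \min_{v\in U,\ \|v\|=1}\|H_{\Omega(x)}v\|^2 .$$

The number $\psi^\top(H_T-P_T)\psi$ is the squared residual of the best affine fit of $\psi_y$ by $g(y)$ over $y\in T$. So $\nu_K$ measures how strongly being affine on likely labels forces being affine on all labels. Both constants are invariant under linear reparametrizations of the teacher.

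**Theorem 3.3.** *Suppose $\nu_K,\omega_K>0$. Every student satisfies the following.*

*(i) For the unembeddings,*
$$m_{\rm CCA}(g,g')\ge1-\frac{d_K^2}{m\nu_K}.$$

*(ii) If $d_K^2\le\omega_K\nu_K/16$, then*
$$d_{\rm logit}^2\le\frac{9\bar\mu}{\omega_K\nu_K}\,d_K^2 .$$

*(iii) For the embeddings, with no smallness condition,*
$$m_{\rm CCA}(f,f')\ge1-\max\Big\{16,\frac{9\bar\mu}{m\mu_m}\Big\}\frac{d_K^2}{\omega_K\nu_K}.$$

The proof is in App. C. For $K=k$ we have $\omega_k=1$, and the rule $w_{\mathcal Y}=1$ gives $\nu_k\ge\mu_m$. Hence (i) contains the unembedding bound in (2).

For $K<k$, some smallness condition is needed in (ii). Take a set $T$ with $\Pr(\Omega=T)>0$ and a label $y\notin T$. The student with logits $B\,1\{\Omega=T\}H_{\mathcal Y}e_y$ has bounded $d_K$, while $d_{\rm logit}\to\infty$ as $B\to\infty$.

### 3.2 The Threshold Is $m+2$ Labels

**Assumption 3.4.** We have $m\ge2$, and the teacher's unembeddings are in general position. The embedding $f(x)$ has a density that is positive on a connected open set $O\subseteq\mathbb R^m$ and zero outside it.

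Call a label *active* if it belongs to $\Omega_K(x)$ with positive probability.

**Theorem 3.5.** *Let the teacher satisfy Assumption 3.4.*

*(i) If $K\ge m+2$, there is a finite constant $c_K$, depending only on the teacher and $K$, such that every student satisfies*
$$m_{\rm CCA}(f,f')\ge1-c_K\,d_K^2 .$$
*If all labels are active, then $\nu_K,\omega_K>0$, so all of Theorem 3.3 applies.*

*(ii) If $K\le m+1$ and $\Omega_{m+1}(x)$ is not almost surely constant, some student has $d_K=0$, yet $m_{\rm CCA}(f,f')<1$ and $m_{\rm CCA}(g,g')<1$.*

The proof is in App. D. The number of logits needed per input is therefore set by the width and not by the vocabulary. All labels are active if, for example, $O=\mathbb R^m$ and each unembedding is a vertex of their convex hull. The unembedding of an inactive label does not affect $d_K$ and cannot be recovered.

### 3.3 Explicit Bounds for Gaussian Teachers

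The constant $c_K$ may be large at the threshold. For random teachers, it becomes polynomial once $K$ exceeds the threshold by a logarithmic factor. Write $\ell=\log k$ and $\theta=K/k$.

**Theorem 3.6.** *There are absolute constants $C_0,C,c>0$ for which the following holds. Let $m\ge C_0\ell^3$ and $C_0m\ell\le K\le k/4$. Let $f(x)\sim\mathcal N(0,I_m)$, and obtain the unembeddings by centering $k$ independent $\mathcal N(0,I_m)$ vectors. With probability at least $1-1/k$ over the unembeddings:*

*(i) $\nu_K\ge c\,\theta^2\ell^{-9}\mu_m$ and $\omega_K\ge c\,\theta\ell^{-2}$.*

*(ii) Every student satisfies*
$$1-m_{\rm CCA}(g,g')\le\frac{C\ell^{9}}{\theta^{2}}\cdot\frac{d_K^2}{m\mu_m},\qquad 1-m_{\rm CCA}(f,f')\le\frac{C\ell^{11}}{\theta^{12}}\cdot\frac{d_K^2}{m\mu_m}.$$

*(iii) Some student has $m_{\rm CCA}(g,g')\le1/2$ and $d_K^2\le C\theta^2\ell^2\,m\mu_m$.*

The proof is in App. E. For fixed $\theta$, both mean CCA bounds in (2) survive, up to logarithms, when the least likely $1-\theta$ fraction of labels is discarded on every input. The student may depend on the teacher in any way, and neither a smallness condition nor a lower bound on probabilities is required. By (iii), the factor $\theta^{-2}$ is optimal up to logarithms.

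### 3.4 Sharp Bounds When All Labels Are Used

**Theorem 3.7.** *(i) Every student satisfies*
$$\sum_{i=1}^m\mu_i(1-\alpha_i^2\beta_i^2)\le d_{\rm logit}^2 .\tag{3}$$
*If $d_{\rm logit}^2\le s\mu_{m-j}+\sum_{i>m-j}\mu_i$ for an integer $0\le j<m$ and $0\le s<1$, then both mean canonical correlations are at least*
$$1-\frac{j+1-\sqrt{1-s}}{m}.$$
*For the embeddings, this value is attained for every teacher, $j$ and $s$, provided $\dim L^2(p_x)\ge2m+1$.*

*(ii) For every teacher in general position, the least $\kappa$ such that $d_{\rm rep}\le\kappa\,d_{\rm logit}$ always holds is given by*
$$\kappa^2=\lambda_{\max}\Big(\frac1N\sum_SD_S^\top D_S\Big).$$
*The supremum over teachers of the ratio of the constant in (2) to $\kappa$ is at least $\sqrt{N/(k-1)}$.*

The proof is in App. F. Inequality (3) refines App. F of Nielsen et al. (2026), where the $\alpha_i$ and the $\beta_i$ are bounded separately. It shows that embeddings and unembeddings share one error budget. The ratio in (ii) is exponential in $m$ already for $k=2m$.

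## 4 Applications: Truncated Distillation and Linear Concepts

**Distillation.** The loss $d_K^2$ can be computed from $K$ stored teacher log-probabilities per input. When $\nu_K,\omega_K>0$, a student with zero loss reproduces the teacher's whole distribution almost everywhere. Under the hypothesis of Theorem 3.3(ii), two models of width $m$ in general position also satisfy
$$d_{\rm rep}\le3\kappa\sqrt{\bar\mu/(\omega_K\nu_K)}\;d_K .$$

**Linear concepts.** Suppose a concept has conditional distribution $\mathrm{softmax}((LA)^\top f(x)+b)$. Theorem 4.3 of Nielsen et al. (2026) gives a linear probe on a student of width $m$ with expected KL error at most $\frac12\|A\|_{\rm op}^2d_{\rm logit}^2$. Under the hypothesis of Theorem 3.3(ii), this error is at most
$$\frac{9\bar\mu\,\|A\|_{\rm op}^2}{2\omega_K\nu_K}\,d_K^2 .$$

## 5 Discussion and Conclusion

**Limitations.** **(i)** The student cannot be wider than the teacher. One extra dimension can break the conclusion even when $d_K=0$ (Remark D.1). **(ii)** The density and Gaussian assumptions are idealizations. Theorem 3.3 needs neither, but we have not measured its constants on trained models. **(iii)** We do not claim that the logarithmic factors, or the exponent $12$ for the embeddings, are optimal.

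**Conclusion.** The guarantees that the logit distance provides do not require matching unlikely labels. For the teachers considered here, the $m+2$ most likely labels already control the representation, and no smaller number does.

## A Additional Related Work

**Subspaces from partial observations.** Pimentel-Alarcón et al. (2015) characterize when a generic $r$-dimensional subspace is determined by its restrictions to sets of $r+1$ coordinates. Our threshold corresponds to $r=m+1$, with the softmax shift supplying the extra dimension. Srivastava and Pimentel-Alarcón (2022) give a perturbation bound when noisy bases of the restrictions are supplied. In our setting the sets are chosen by the teacher's own logits, and only an average error is known. The matrix $\Phi_w$ is a weighted version of the alignment matrix of Zhang and Zha (2004).

**Matrix completion.** Bishop and Yu (2014) complete positive semidefinite matrices from overlapping blocks. Liu et al. (2024) treat positive semidefinite matrices observed above a threshold, and verify their conditions for Gaussian factors of logarithmic rank. Theorem 3.6 has unrelated left and right factors and allows rank of order $k/\log k$.

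**Other connections.** Nelson et al. (2026) study near-identifiability of internal layers, whereas we consider the last layer. Counting sign patterns of low-rank configurations, as in Lemma E.3, goes back to Alon et al. (1985). The maximal-volume selection in App. E.4 is classical (Goreinov and Tyrtyshnikov, 2001).

## B Background Material

We use standard concentration bounds for Gaussian norms and singular values (Vershynin, 2018), and the following facts.

**(B1) Horn's inequality** (Horn and Johnson, 1991, §3.3). With singular values in decreasing order,
$$\|ABC\|_F^2\le\sum_i\sigma_i(A)^2\sigma_i(B)^2\sigma_i(C)^2.$$

**(B2) Relative VC inequality** (Boucheron et al., 2005, §5.1). Consider $k$ independent samples and a class of VC dimension $d$. With probability at least $1-8(2k+1)^de^{-k\epsilon^2/4}$, every set in the class satisfies $|p-\hat p|\le\epsilon\sqrt{\max(p,\hat p)}$, where $p$ is its probability and $\hat p$ its empirical frequency.

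**(B3) Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). Any $s\ge n$ polynomials of degree at most $D$ in $n$ real variables have at most $(8eDs/n)^n$ sign patterns in $\{-,0,+\}^s$.

**(B4) Gaussian noise.** Let $v_0,z$ be independent standard Gaussian vectors, and let $v=\sqrt{1-t^2}\,v_0+tz$. Every square-integrable vector function $b$ satisfies
$$\mathbb E\|b(v)-b(v_0)\|^2\ge t^2\,\mathbb E\|b(v)-\mathbb Eb(v)\|^2.$$
This follows from the Hermite expansion and $2(1-\sqrt{1-t^2})\ge t^2$.

**(B5) Gaussian integral.** For a standard Gaussian vector $\gamma$, a matrix $B$, a vector $b$ and $\xi>0$, direct integration gives
$$\mathbb Ee^{-\xi\|b+B\gamma\|^2}\le\det(I+2\xi BB^\top)^{-1/2}.$$

## C Proof of Theorem 3.3

Put $m'=\dim U'$ and $\Delta=\sum_i(1-\beta_i^2)=m-\operatorname{tr}(PP')$. Then
$$\|(I-P')P\|_F^2=\Delta,\qquad\|(I-P)P'\|_F^2=\Delta-(m-m')\le\Delta .$$
For every selection rule,
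$$\nu(w)\le\sum_T\lambda_T\le\frac1m\sum_T\operatorname{tr}M_T\le\frac1m\mathbb E\|u\|^2\le\bar\mu .\tag{4}$$

**Part (i).** Let $P_T'$ project onto $H_TU'$. Since $H_T\preceq H_{\Omega(x)}$ whenever $w_T(x)>0$,
$$d_K^2\ge\sum_T\mathbb E\big[w_T\|H_T(u-u')\|^2\big]\ge\sum_T\operatorname{tr}\big((I-P'_T)M_T\big).$$
If $\lambda_T>0$, then $P_T$ has rank $m$ and $M_T\succeq\lambda_TP_T$.

The matrix $H_TP'H_T$ is a positive semidefinite contraction with range in $H_TU'$, so $H_TP'H_T\preceq P_T'$. Hence, when $\lambda_T>0$,
$$\begin{aligned}\operatorname{tr}\big((I-P'_T)P_T\big)&=m-\operatorname{rank}P_T'+\operatorname{tr}\big(P_T'(I-P_T)\big)\\&\ge m-m'+\operatorname{tr}\big(P'(H_T-P_T)\big).\end{aligned}$$

The matrix $\Phi_w$ vanishes on $U\oplus\mathbb R\mathbf 1$, so $\Phi_w\succeq\nu(w)(H_{\mathcal Y}-P)$. Summing over $T$, and using (4) and $m'\le m$, we get
$$d_K^2\ge(m-m')\sum_T\lambda_T+\operatorname{tr}(P'\Phi_w)\ge\nu(w)\Delta .$$
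Therefore
$$\Delta\le d_K^2/\nu_K .\tag{5}$$
Part (i) follows from $\beta_i\ge\beta_i^2$.

**Part (ii).** Decompose orthogonally
$$u-u'=(I-P')u+h,\qquad h=P'u-u'\in U'.$$
Then
$$\mathbb E\|(I-P')u\|^2\le\bar\mu\Delta,\qquad\mathbb E\|H_\Omega h\|^2\le2d_K^2+2\bar\mu\Delta .\tag{6}$$
By (5), $\Delta\le\omega_K/16\le1/16$. So, almost surely,
$$\|H_\Omega h\|\ge\sqrt{\omega_K}\,\|Ph\|-\|(I-P)h\|\ge\frac{\sqrt{15}-1}{4}\sqrt{\omega_K}\,\|h\|\ge\sqrt{\omega_K/2}\,\|h\|.$$
Combining (4), (5) and (6),
$$d_{\rm logit}^2\le\bar\mu\Delta+\frac{4(d_K^2+\bar\mu\Delta)}{\omega_K}\le\frac{9\bar\mu}{\omega_K\nu_K}d_K^2 .$$

**Part (iii).** If $d_K^2>\omega_K\nu_K/16$, the claimed lower bound is negative. Otherwise, combine (ii) with $\sum_i(1-\alpha_i^2)\le d_{\rm logit}^2/\mu_m$. This last inequality follows from (3), which is proved independently in App. F. ∎

## D Proof of Theorem 3.5

For $|T|=K$, the *cell* of $T$ is the open set of $v\in O$ such that $v^\top g(y)>v^\top g(y')$ for all $y\in T$ and $y'\notin T$. Ties have probability zero, and every nonempty cell has positive probability.

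**Part (i).** First suppose that all labels are active. General position makes $H_TL^\top$ injective whenever $|T|\ge m+1$, so $\omega_K>0$.

Choose $w_T=1\{\Omega=T\}$. For a nonempty cell, $\mathbb E[w_Tff^\top]$ is positive definite, so $\lambda_T>0$. Suppose $\psi^\top\Phi_w\psi=0$. Then each nonempty cell has a unique affine function $q_T$ with $\psi_y=q_T(g(y))$ for $y\in T$. We show that these functions coincide.

Remove from $O$ all points that lie on two distinct hyperplanes of the form $(g(y)-g(y'))^\perp$. The remaining set $O^\circ$ is dense in $O$. It is connected, because we removed finitely many subspaces of codimension two.

No three unembeddings are collinear, so no three labels have the same logit at a point $v\in O^\circ$. In particular, at most two labels share the $K$-th largest value. Any two cells meeting a sufficiently small neighborhood of $v$ therefore have at least $K-1\ge m+1$ labels in common. By general position, their affine functions agree.

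This defines a locally constant, and hence constant, assignment of affine functions on $O^\circ$. As all labels are active, $\psi\in U\oplus\mathbb R\mathbf 1$. Thus $\nu(w)>0$, and Theorem 3.3(iii) gives $c_K$.

If some labels are inactive, delete them from both models and recenter. At least $K$ labels remain, and Assumption 3.4 still holds. Neither $d_K$ nor the embeddings change, so the previous case gives $c_K$.

**Part (ii).** By monotonicity we may take $K=m+1$. Choose distinct sets $T,T'$ with nonempty cells. Obtain $g'$ by slightly moving the unembedding of one label in $T'\setminus T$, keeping general position, and recentering.

For $|S|=m+1$, the map $H_SL'^\top$ is a bijection from $\mathbb R^m$ onto the range of $H_S$. So there is a unique $A_S$ with $H_SL'^\top A_S=H_SL^\top$. Set $f'(x)=A_{\Omega(x)}f(x)$. Then $d_K=0$, $A_T=I$ and $A_{T'}\ne I$.

If $m_{\rm CCA}(f,f')=1$, then $f'$ is almost surely an affine function of $f$. Since the cells are open, its linear part equals both $A_T$ and $A_{T'}$, a contradiction.

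If $m_{\rm CCA}(g,g')=1$, then $L'^\top=L^\top B$ for some $B$. Applying $H_T$ gives $B=I$, which contradicts $L'\ne L$. ∎

**Remark D.1 (wider models).** Under Assumption 3.4, suppose there are at least three nonempty cells, two of which have disjoint label sets $T_1,T_2$. Consider the model of width $m+1$ given, before centering, by
$$g'=\big(g_11_{T_1},\ g_11_{\mathcal Y\setminus T_1},\ g_2,\dots,g_m\big),$$
$$f'=\big(f_1+1\{\Omega=T_2\},\ f_1+1\{\Omega=T_1\},\ f_2,\dots,f_m\big).$$
It has $d_K=0$. If $f_1$ were an affine function of $f'$, the third cell would force the first two coefficients to sum to one and all other terms to vanish. The cells of $T_1,T_2$ would then force both coefficients to be zero. So $f$ is not linearly recoverable from $f'$.

## E Proof of Theorem 3.6

Below, $c,C$ denote absolute constants that may change from line to line. The constant $C_0$ is chosen last, and sufficiently large.

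Let $\gamma_y$ be the unembeddings before centering, and let $G$ have rows $\hat\gamma_y=(1,\gamma_y)$. Let $\hat P$ project onto $\operatorname{range}G=U\oplus\mathbb R\mathbf 1$.

Define $a$ by $\Pr(\mathcal N(0,1)\ge a)=\theta/2$, so that $1\le a\le\sqrt{2\ell}$. For $v\ne0$ and $i=0,1,2,3$, put
$$a_i=a+i/a,\qquad T_i(v)=\{y:\ v^\top\gamma_y\ge a_i\|v\|\}.$$
Let $\phi$ be the standard normal density. Since $a_3^2\le a^2+15$ and $\phi(a)/a\ge\theta/2$,
$$\phi(s)\ge ca\theta\qquad\text{for }s\in[a,a_3].\tag{7}$$

### E.1 Geometry of the likely labels

**Lemma E.1.** *With probability at least $1-1/(2k)$, the following hold for all $v\neq0$ and all $b\in\mathbb R^{m+1}$.*

- *(G1) $\frac k2I\preceq G^\top G\preceq2kI$, and $\big|\|\gamma_y\|-\sqrt m\big|\le3\sqrt\ell$ for all $y$.*
- *(G2) $\sum_{y\in T}(b^\top\hat\gamma_y)^2\le CK\ell\|b\|^2$ whenever $|T|\le K$.*
- *(G3) $|T_0(v)|\le K$.*
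- *(G4) $\sum_{y\in T_2(v)}(b^\top\hat\gamma_y)^2\ge cK\ell^{-2}\|b\|^2$.*

*Proof.* (G1) is standard concentration. For (G2), a $K\times m$ Gaussian matrix has norm at most $\sqrt K+\sqrt m+2\sqrt{K\ell}$, except with probability $e^{-2K\ell}$. Take a union bound over the at most $k^K$ sets of size $K$, and add the constant column.

For (G4), take unit vectors $v,b$. We first show that a standard Gaussian $\gamma$ satisfies
$$\Pr\big(v^\top\gamma\ge a_2,\ |b^\top(1,\gamma)|\ge1/(18a^2)\big)\ge c\theta .\tag{8}$$
Write $b^\top(1,\gamma)=q(s)+b_2\zeta$. Here $s=v^\top\gamma$ and $\zeta$ are independent standard normals, $q(s)=b_0+b_1s$, and $b_0^2+b_1^2+b_2^2=1$.

If $|b_2|\ge1/2$, then $|q(s)+b_2\zeta|\ge1/4$ with probability at least $1/2$ given $s$. So (7) gives (8).

Otherwise let $\eta=\max(|q(a_2)|,|q(a_3)|)$. Then $|b_1|\le2a\eta$ and $|b_0|\le7a^2\eta$, which forces $\eta\ge1/(9a^2)$. Moreover, $|q|\ge\eta/2$ on a subinterval of $[a_2,a_3]$ of length $1/(4a)$. Given $s$, we have $q(s)b_2\zeta\ge0$ with probability at least $1/2$. Again (7) gives (8).

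The events in (8), and the half-spaces defining $T_0$, are Boolean combinations of at most three half-spaces. They form a class of VC dimension $O(m)$. Apply (B2) with $\epsilon^2=Cm\ell/k\le C\theta/C_0$. Every empirical frequency is then within a factor two of its probability. This gives (G3) and, since $a^4\le4\ell^2$, also (G4). ∎

Fix such unembeddings. By (G1), $k/2\le\mu_m\le\mu_1=\bar\mu\le2k$. By (G3), $T_0(f(x))\subseteq\Omega(x)$. Minimizing (G4) over the first coordinate of $b$ gives
$$LH_TL^\top\succeq cK\ell^{-2}I\qquad\text{whenever }T\supseteq T_2(v)\text{ for some }v.\tag{9}$$
In particular, $\omega_K\ge c\theta\ell^{-2}$.

Let $t=1/(100\ell)$ and $\rho=\sqrt{1-t^2}$. On an enlarged probability space, write $f=\rho f_0+tz$, with $f_0,z$ independent standard Gaussians. Define the events
$$\mathcal A=\{\|f_0\|\ge\sqrt m/2\},\qquad\mathcal B=\Big\{\|z\|\le2\sqrt m,\ \max_y|z^\top\gamma_y|\le10\sqrt{m\ell}\Big\}.$$

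**Lemma E.2.** *We have $\Pr(\mathcal A\cap\mathcal B)\ge1-k^{-10}$. On this event, $T_{i+1}(f_0)\subseteq T_i(f)$ for $i=0,1$. Moreover, $\Pr(y\in T_1(f))\ge c\theta$ for every $y$.*

*Proof.* The probability bound follows from Gaussian tails and $\|\gamma_y\|\le2\sqrt m$. On $\mathcal A\cap\mathcal B$, each $y\in T_{i+1}(f_0)$ satisfies
$$f^\top\gamma_y-a_i\|f\|\ge\frac{\rho\|f_0\|}{a}-t\sqrt m\,(10\sqrt\ell+2a_i)\ge0,$$
because $a_i\le2a\le2\sqrt{2\ell}$.

For the last claim, split $f$ into its coordinate along $\gamma_y$ and its orthogonal part. By (7), with probability at least $c\theta$ the coordinate lies in $[a_2,a_3]$ and the orthogonal part has norm at most $\sqrt m+\sqrt\ell$. Then (G1) gives
$$f^\top\gamma_y/\|f\|\ge a_2\big(1-C\sqrt{\ell/m}\big)\ge a_1,$$
where the last step uses $m\ge C_0\ell^3$. ∎

### E.2 Bounding similarity of the unembeddings

Use the selection rule
$$w_T(x)=\Pr\big(T_1(f_0)=T\mid f(x)\big)\,1\{T\subseteq\Omega(x)\}.$$
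On $\mathcal A\cap\mathcal B$ we have $T_1(f_0)\subseteq\Omega(x)$. The event $\mathcal B$ is symmetric in $z$ and independent of $f_0$. Therefore
$$\mathbb E[1_{\mathcal B}ff^\top\mid f_0]\succeq t^2\,\mathbb E[1_{\mathcal B}zz^\top]\succeq t^2\big(1-\sqrt{3\Pr(\mathcal B^c)}\big)I\succeq\tfrac{t^2}2I,$$
where the middle step is Cauchy–Schwarz.

The set $T_1(f_0)$ depends only on the direction of $f_0$, so it is independent of $\mathcal A$. Hence $\mathbb E[w_Tff^\top]\succeq\frac{t^2}4\Pr(T_1(f_0)=T)\,I$. By (9),
$$\lambda_T\ge cK\ell^{-4}\Pr(T_1(f_0)=T).\tag{10}$$

Fix a unit vector $\psi\perp\operatorname{range}G$. Let $b(v)$ be the minimizer in
$$\varepsilon(v)=\min_b\sum_{y\in T_1(v)}(\psi_y-b^\top\hat\gamma_y)^2,$$
and put $\bar\varepsilon=\mathbb E\varepsilon(f)$ and $\bar b=\mathbb Eb(f)$. The fitted values have norm at most one, so (G4) gives $\|b(v)\|^2\le C\ell^2/K$ for all $v$.

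On $\mathcal A\cap\mathcal B$, both $T_1(f)$ and $T_1(f_0)$ contain $T_2(f_0)$. Applying (G4) on that set gives
$$\|b(f)-b(f_0)\|^2\le\frac{C\ell^2}{K}\big(\varepsilon(f)+\varepsilon(f_0)\big).$$
Off this event, use the uniform bound on $b$. Then (B4) yields
$$\mathbb E\|b(f)-\bar b\|^2\le\frac{C\ell^4}{K}(\bar\varepsilon+k^{-10}).$$

Since $\|\psi-G\bar b\|\ge1$, Lemma E.2 and (G2) give
$$\begin{aligned}c\theta&\le\mathbb E\sum_{y\in T_1(f)}(\psi_y-\bar b^\top\hat\gamma_y)^2\\&\le2\bar\varepsilon+CK\ell\,\mathbb E\|b(f)-\bar b\|^2\le C\ell^5(\bar\varepsilon+k^{-10}).\end{aligned}$$
As $\theta\ge1/k$, we get $\bar\varepsilon\ge c\theta\ell^{-5}$. By (10),
$$\psi^\top\Phi_w\psi\ge cK\ell^{-4}\bar\varepsilon\ge c\theta^2k\ell^{-9}.$$
This proves (i). Theorem 3.3(i) then gives the first bound in (ii).

### E.3 Vectors with many zeros

A student can move its logits in directions that vanish on $\Omega(x)$ without changing $d_K$. The next lemma limits the number of such directions near the teacher's subspace. We write $P_Z$ for the orthogonal projection onto a subspace $Z$.

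**Lemma E.3.** *There is an absolute constant $C_1\ge1$ such that the following holds whenever (G1) does, outside an event of probability $2e^{-K}$. Let $Z$ be spanned by $j\le m+1$ linearly independent vectors $z_1,\dots,z_j\in\mathbb R^k$, each with at least $K$ zero entries. Then*
$$j\le C_1\theta^{-5}(\tau+1),\qquad\text{where }\tau=\|(I-\hat P)P_Z\|_F^2 .$$

*Proof.* **A uniform estimate.** Fix $j$ and sets $S_1,\dots,S_j$ of size $K$. For an invertible $A\in\mathbb R^{j\times j}$, let $\Pi_y$ project onto $\operatorname{span}\{Ae_i:y\in S_i\}$. The ranks $n_y$ of these projections sum to $jK$.

Call $W\in\mathbb R^{(m+1)\times j}$ *admissible* if $\|W\|_{\rm op}\le2$ and its last $m$ rows $W_1$ satisfy $\|W_1v\|\ge\|v\|/2$ on a subspace of codimension at most $\theta j/2$. Put
$$F(A,W)=\sum_y\|\Pi_yW^\top\hat\gamma_y\|^2,\qquad\xi=2(e^4/\theta)^4 .$$

For admissible $W$, the matrix $W_1\Pi_y$ has at least $n_y-\theta j/2$ singular values that are at least $1/2$. These lower bounds sum to $jK/2$. For fixed $(A,W)$, independence over $y$, (B5) and Markov's inequality give
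$$\Pr\big(F(A,W)\le jK/\xi\big)\le e^{jK}(\xi/2)^{-jK/4}=(\theta/e^3)^{jK}.\tag{11}$$

Group the pairs $(A,W)$ with $W$ admissible according to how each entry of $W$, and of every $\Pi_y$, compares with each multiple of $k^{-5}$. An entry of $\Pi_y$ lies in $[-1,1]$. It is a ratio of polynomials of degree at most $2j$ in $A$, with a positive Gram determinant as denominator. The comparisons for the $\Pi_y$ are therefore signs of at most $3k^8$ polynomials in $j^2$ variables. By (B3), they give at most $k^{Cj^2}$ patterns. Including the entries of $W$, there are at most $k^{Cjm}\le e^{jK}$ groups.

Choose one representative per group, independently of $G$. There are at most $(e/\theta)^{jK}$ choices of $S_1,\dots,S_j$. By (11), all representatives, for all $j$ and all sets, satisfy $F>jK/\xi$, except with probability $\sum_je^{-jK}\le2e^{-K}$.

Within a group, $\Pi_yW^\top$ varies by at most $3k^{-4}$ in operator norm. Under (G1), $\sqrt F$ therefore varies by at most $3k^{-4}\|G\|_F\le5k^{-3}$. This is at most $\frac12\sqrt{jK/\xi}$, since $\theta\ge1/k$ and $k$ is large. Hence
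$$F(A,W)\ge c\theta^4jK\quad\text{for all sets, all invertible }A\text{ and all admissible }W.\tag{12}$$

**Application to $Z$.** Write $(z_1\cdots z_j)=QA$, where $Q$ has orthonormal columns, and let $S_i$ consist of $K$ zeros of $z_i$. The rows of $Q$ then satisfy $\Pi_yQ_y=0$. Decompose
$$Q=GW/\sqrt k+E,\qquad E=(I-\hat P)Q,\qquad\|E\|_F^2=\tau .$$
Then $F(A,W)=k\sum_y\|\Pi_yE_y\|^2\le k\tau$. Also $\|W\|_{\rm op}\le\sqrt2$, by (G1).

On a subspace of codimension at most $2\tau$, we have $\|Ev\|^2\le\|v\|^2/2$. There $\|GWv\|^2\ge k\|v\|^2/2$, so $\|Wv\|\ge\|v\|/2$ by (G1). Intersecting with the kernel of the first row of $W$ shows that $W$ is admissible if $2\tau+1\le\theta j/2$.

In that case, (12) gives $\tau\ge c\theta^5j$. Otherwise $j<(4\tau+2)/\theta$. Both cases give the claim. ∎

Lemmas E.1 and E.3 hold together with probability at least $1-1/k$. We work on this event from now on.

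### E.4 Bounding similarity of the embeddings

Fix a student. Take $\Delta$ and $h$ from App. C, and put $D=d_K^2/\nu_K$, so that $\Delta\le D$.

Obtain $\hat h(x)\in U'\oplus\mathbb R\mathbf 1$ by subtracting from every entry of $h(x)$ its mean over $\Omega(x)$. Let $e(x)=H_{\Omega(x)}h(x)$. Then $\hat h(x)-e(x)$ vanishes on $\Omega(x)$. By (4) and (6), $\mathbb E\|e\|^2\le4\mu_1D$.

For $\eta>0$, define
$$n(x)^2=\|e(x)\|^2+\eta(1+\|\hat h(x)\|^2),$$
$$\Lambda=8C_1\theta^{-5},\qquad j=\lfloor4C_1\theta^{-5}(2\Delta+1)\rfloor+1 .$$

**Lemma E.4.** *There is a subspace $V$ of dimension less than $j$ such that $\operatorname{dist}(\hat h(x),V)\le\Lambda\,n(x)$ for all $x$.*

*Proof.* Let $\mathcal K$ be the closure of the set of pairs $(\hat h(x),e(x))/n(x)$. It is compact. Each $(p,q)\in\mathcal K$ has $p\in U'\oplus\mathbb R\mathbf 1$ and $\|q\|\le1$, and $p-q$ has at least $K$ zeros.

If the first components span fewer than $j$ dimensions, take their span. Otherwise $j\le m+1$, and we choose $j$ pairs $(p_i,q_i)\in\mathcal K$ that maximize the volume spanned by the $p_i$.

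Let $V_i$ be the span of all these vectors except $p_i$, and let $\delta_i=\operatorname{dist}(p_i,V_i)$. By maximality, every first component in $\mathcal K$ is within $\delta_i$ of $V_i$. So it suffices to rule out that all $\delta_i>\Lambda$.

Suppose they are. Put $X=(p_1\cdots p_j)$ and $Y=(q_1\cdots q_j)$, and let $Z=\operatorname{range}(X-Y)$. The matrix $Q=X(X^\top X)^{-1/2}$ has orthonormal columns. We have
$$\operatorname{tr}(X^\top X)^{-1}=\sum_i\delta_i^{-2}\le j/\Lambda^2,\qquad\|Y\|_F^2\le j.$$
Since $(I-P_Z)X=(I-P_Z)Y$, Cauchy–Schwarz gives
$$j-\operatorname{tr}(P_ZQQ^\top)=\operatorname{tr}\big(Q^\top(I-P_Z)Y(X^\top X)^{-1/2}\big)\le j/\Lambda .$$
It follows that $j/2\le\dim Z\le j$ and $\|(I-QQ^\top)P_Z\|_F^2\le j/\Lambda$.

The range of $Q$ lies in $U'\oplus\mathbb R\mathbf 1$, so $\|(I-\hat P)Q\|_F^2\le\Delta$. By the triangle inequality,
$$\|(I-\hat P)P_Z\|_F^2\le2\Delta+2j/\Lambda.$$
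Apply Lemma E.3 to a basis of $Z$ chosen among the $p_i-q_i$:
$$j/2\le C_1\theta^{-5}(2\Delta+1)+j/4 .$$
This contradicts the choice of $j$. ∎

Let $R$ project onto $(V+\mathbb R\mathbf 1)^\perp$, which has codimension at most $j$. Since $R(u-u')=R(I-P')u+R\hat h$,
$$\mathbb E\|R(u-u')\|^2\le2\mu_1\Delta+2\Lambda^2\,\mathbb En^2 .$$

Let $\Gamma$ be the covariance of the residual in the affine least-squares regression of $f$ on $f'$. Since $\mathrm{Cov}(f)=I$, its eigenvalues are $1-\alpha_i^2\in[0,1]$. As $Ru'$ is linear in $f'$, optimality of least squares gives
$$\mathbb E\|R(u-u')\|^2\ge\operatorname{tr}(RL^\top\Gamma L)\ge\mu_m\operatorname{tr}\Gamma-j\mu_1 .$$
Combine these two bounds, let $\eta\to0$, and use $\mu_1\le4\mu_m$:
$$\operatorname{tr}\Gamma\le C(\theta^{-5}+\theta^{-10}D).$$

If $D>\omega_K/16$, then $1\le C\ell^2\theta^{-1}D$, which absorbs the first term. If $D\le\omega_K/16$, then (3) and Theorem 3.3(ii) give
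$$\operatorname{tr}\Gamma\le d_{\rm logit}^2/\mu_m\le36D/\omega_K\le C\ell^2\theta^{-1}D.$$
In both cases,
$$m\big(1-m_{\rm CCA}(f,f')\big)\le\operatorname{tr}\Gamma\le C\ell^2\theta^{-10}D\le C\ell^{11}\theta^{-12}d_K^2/\mu_m .$$
This completes (ii).

### E.5 The lower bound

The probabilities $\pi_y=\Pr(y\in\Omega)$ sum to $K$. Choose $m$ labels $y_1,\dots,y_m$ with $\sum_i\pi_{y_i}\le\theta m$.

For large $B$, give the student the uncentered unembeddings $\gamma'_{y_i}=Be_i$, and $\gamma_y'=\gamma_y$ for all other labels. Set
$$f_i'(x)=\begin{cases}f(x)^\top\gamma_{y_i}/B,&y_i\in\Omega(x),\\ f_i(x),&\text{otherwise.}\end{cases}$$
On $\Omega(x)$, the uncentered logits agree at the labels $y_i$ and differ by $(f-f')^\top\gamma_y$ elsewhere. By (G2), $d_K^2\le CK\ell\,\mathbb E\|f-f'\|^2$. Splitting according to whether $f_i^2\le4\ell$,
$$\lim_{B\to\infty}\mathbb E\|f-f'\|^2=\sum_i\mathbb E\big[f_i^2\,1\{y_i\in\Omega\}\big]\le4\ell\theta m+m/k .$$
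So $d_K^2\le C\theta^2\ell^2m\mu_m$ for large $B$.

As $B\to\infty$, the space $U'$ converges to the span of the vectors $H_{\mathcal Y}e_{y_i}$, whose Gram matrix is at least $I/2$. By (G1), $P_{yy}\le2\|\hat\gamma_y\|^2/k\le10m/k$. Therefore
$$\lim_{B\to\infty}\sum_i\beta_i^2\le2\sum_iP_{y_iy_i}\le20m^2/k .$$
Since $k\ge C_0m$, Cauchy–Schwarz gives $m_{\rm CCA}(g,g')\le1/2$ for large $B$. This proves (iii). ∎

## F Proof of Theorem 3.7

**Part (i).** Define $M:\mathbb R^k\to L^2(p_x)$ by $Mv=v^\top(u-\mathbb Eu)$, and define $M'$ likewise. Let $\Pi,\Pi'$ project onto the spans of the centered coordinates of $f,f'$. Then $M=\Pi MP$ and $M'=\Pi'M'P'$.

The map $X\mapsto\Pi'XP'$ is an orthogonal projection for the Frobenius inner product, and it fixes $M'$. Hence
$$d_{\rm logit}^2\ge\|M-M'\|_F^2\ge\|M\|_F^2-\|(\Pi'\Pi)M(PP')\|_F^2 .$$
The three factors have singular values $\alpha_i$, $\sqrt{\mu_i}$ and $\beta_i$, so (B1) gives (3).

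Let $s_i=1-\alpha_i^2$, or let $s_i=1-\beta_i^2$. By (3), $\sum_i\mu_is_i\le d_{\rm logit}^2$. Since $s_i\in[0,1]$, their sum is largest when the budget is spent on the smallest $\mu_i$ first. Thus $\sum_is_i\le j+s$. The function $r\mapsto1-\sqrt{1-r}$ is convex and increasing, and vanishes at $0$, so
$$\sum_i\big(1-\sqrt{1-s_i}\big)\le j+1-\sqrt{1-s}.$$

For attainment, write $u=\mathbb Eu+\sum_i\sqrt{\mu_i}\,\chi_iv_i$ in principal components. Here the $v_i$ form an orthonormal basis of $U$, which contains $\mathbb Eu$. Choose orthonormal $\zeta_1,\dots,\zeta_m\in L^2(p_x)$, orthogonal to the constants and to all $\chi_i$.

Let $r_i=1$ for $i<m-j$, let $r_{m-j}=\sqrt{1-s}$, and let $r_i=0$ otherwise. Take the student with $g'=g$ and
$$u'=\mathbb Eu+\sum_i\sqrt{\mu_i}\,r_i\Big(r_i\chi_i+\sqrt{1-r_i^2}\,\zeta_i\Big)v_i.$$
It has $\alpha_i=r_i$ and $d_{\rm logit}^2=\sum_i\mu_i(1-r_i^2)$, as required.

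**Part (ii).** The upper bound follows from (1). Let $v$ be a top eigenvector of $\sum_SD_S^\top D_S$. It is orthogonal to $\mathbf 1$, since $D_S\mathbf 1=0$. For small $\epsilon\ne0$, the student with $f'=f$ and $L'=L+\epsilon e_1v^\top$ is in general position. Its logit error is always parallel to $v$, so it attains equality.

Finally, let teachers in general position converge to a configuration with exactly one affinely dependent set of $m+1$ labels. Such a configuration arises by taking $k-1$ points in general position and adding a generic point on the hyperplane through $m$ of them.

Along this sequence $\sigma_{\min}\to0$, and all but one of the $D_S$ stay bounded. Subtracting the pivot coordinate is a map of norm $\sqrt{m+1}$, so the remaining one satisfies $\|D_S\|_{\rm op}^2\le(m+1)/\sigma_{\min}^2$. Hence
$$\limsup\ \kappa^2\sigma_{\min}^2\le\frac{m+1}{N}.$$
The squared ratio of the constant in (2) to $\kappa$ therefore has lower limit at least
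$$\frac{2mN}{(m+1)(k-1)}\ge\frac N{k-1}.\qquad∎$$
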